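# From Importance Sampling to Agnostic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the best policy in a class of deterministic policies can be found from few online episodes, with no assumption on the MDP and no value-function approximation. With a simulator, the answer is known to be the spanning capacity $C$ of the class. Without one, the known general upper bounds can be exponential even when $C$ is small. We show that $N^{O(\log N/\log\log N)}\log|\Pi|$ episodes always suffice, where $N=16HC/\varepsilon$, and that the order of this exponent is optimal. The algorithm applies importance sampling between frequently visited states and stitches the results together. For every class, its cost is polynomial in the minimax cost of learning the same class when the state carries one irrelevant bit. This characterizes polynomial learnability in the presence of irrelevant state bits. We also show that the previously known sufficient condition, the sunflower property, is not necessary.

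## 1 Introduction

Policy search looks for a good policy in a given class $\Pi$. Its usual tool is the policy gradient, which Huang and Jiang (2020) obtain by differentiating importance sampling (IS) estimators for off-policy evaluation (OPE). Their doubly robust gradient attains the Cramér–Rao bound when the MDP is a tree and accurate value functions and value gradients are supplied.

That result concerns a single gradient and relies on side information. Behind it lies a broader question: *with no side information, and in MDPs whose trajectories may merge, which policy classes can be optimized from few episodes, and can any method do much better than IS?*

**Summary of the Paper** We study this question through two parameters of the class. One is the spanning capacity $C$ of Jia et al. (2023). The other is a new *lock dimension* $D_\eta$. For deterministic classes and arbitrary MDPs of horizon $H$, we prove the following.

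1. A stitched IS estimator evaluates all policies in $\Pi$ with a number of episodes polynomial in $C$ and $D_\eta$ (Theorem 4).
2. Both parameters give lower bounds for every learner, once the state has one bit that the policies ignore (Theorem 6). In this sense IS is optimal up to a polynomial for each class separately (Corollary 7).
3. The lock dimension is at most quasi-polynomial in $C$, $H$ and $1/\eta$ (Theorem 8). Spanning capacity alone therefore characterizes quasi-polynomial online learnability, and we find the optimal order of the exponent (Theorem 9).

For stochastic classes we prove the optimality of IS, again up to a polynomial, on tree MDPs (Proposition 2). Table 1 compares the main results with earlier work.

## 2 Related Work

Kearns, Mansour and Ng (1999) showed how to evaluate a whole policy class by IS, at a cost exponential in the horizon. They and Ng and Jordan (2000) also used random deterministic realizations of an MDP, as we do.

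The closest work is Jia et al. (2023). They introduced spanning capacity and proved that it characterizes learning with a simulator. For online learning, they constructed a class whose sample complexity is superpolynomial in its capacity. They also gave a polynomial algorithm, POPLER, for classes that have an additional *sunflower* structure. They left a general online characterization open, and Krishnamurthy, Li and Sekhari (2025) note that it is unknown whether the sunflower structure is necessary. That paper and Li (2026) prove exponential lower bounds when coverage is assumed only for the MDP at hand.

Two ideas here come from Jia et al.: combining IS with dynamic programming over reachable states, and hiding a combination lock in rarely seen states. POPLER is given the sunflower structure, whereas our algorithm discovers its own behavior policies and stitching points. Our weights are a clipped form of the maximum heuristic of Veach and Guibas (1995). Lemma 5 uses the greedy dichotomy behind the Erdős–Rado sunflower lemma. The proof of Theorem 8 adapts the encoding of a hypothesis by its mistakes (Littlestone, 1988; Ben-David, Pál and Shalev-Shwartz, 2009).

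**Table 1.** Episodes needed for deterministic classes. Factors of $\log|\Pi|$ are omitted, and $N=16HC/\varepsilon$.

| Access and class | Upper bound | Lower bound | Source |
|---|---|---|---|
| Simulator, any class | $O(HC/\varepsilon^2)$ | $\Omega(C/\varepsilon^2)$ | Jia et al. |
| Online, sunflower | polynomial in $N$ and the sunflower size | | Jia et al. |
| Online, any class | exponential in $H$ in general | superpolynomial for some classes | Kearns et al.; Jia et al. |
| Online, any class | $N^{O(\log N/\log\log N)}$ | $N^{\Omega(\log N/\log\log N)}$ for some classes | Theorem 9 |
| Online, any class | $\mathrm{poly}(N,D_{1/N})$ | $\Omega(C+\varepsilon\sqrt{D_{4\varepsilon}})-1$ for every class, with one spare bit | Theorems 4, 6 |

## 3 Preliminaries

### 3.1 Markov Decision Processes (MDPs)

The state space $\mathcal S$ is a disjoint union of finite nonempty layers $\mathcal S_1,\dots,\mathcal S_H$, and the action space is finite. No bound below depends on the number of states.

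An MDP assigns to each state-action pair in layer $t$ a joint law of a reward and a successor in $\mathcal S_{t+1}\cup\{\bot\}$. The symbol $\bot$ ends the episode, and it is the only successor from layer $H$. The initial state is the successor of a dummy pair $e_0$ in layer $0$. Rewards are nonnegative and sum to at most $1$ on every possible trajectory. We write $J(\pi)$ for the expected return and $d^\pi(s)$ for the probability of visiting $s$.

### 3.2 Agnostic Policy Optimization

The learner knows a finite policy class $\Pi$ with $|\Pi|\ge2$. It runs episodes from the initial distribution, choosing actions in any way, and then outputs any policy $\hat\pi$. Let $n(\Pi,\varepsilon)$ be the least number of episodes with which some learner achieves, in every MDP,
$$\Pr\Big[J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon\Big]\ge\tfrac34 .$$
Except in Section 4, the members of $\Pi$ are deterministic maps from states to actions.

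### 3.3 Spanning Capacity

A *deterministic model* $\omega$ consists of a root state in some layer and a successor for each pair. Every policy has one trajectory in $\omega$. The spanning capacity $C=C(\Pi)$ is the largest number of distinct pairs that $\Pi$ visits in one layer of one deterministic model. Allowing late roots and early termination does not change this maximum, because a model can be extended at both ends.

Given an MDP, draw a successor independently for every pair, including $e_0$. We call the resulting model a *random realization*. No trajectory repeats a pair, so each policy's trajectory in a random realization has the same law as in the MDP.

**Fact 1** (cf. Jia et al., 2023). *The class uses at most $C$ actions at any state. In every MDP, $\sum_s\max_{\pi\in\Pi}d^\pi(s)\le HC$.*

*Proof.* For the first claim, root a model at the state. For the second, $\max_\pi d^\pi(s)$ is at most the probability that some policy visits $s$ in a random realization. Each realization has at most $HC$ such states. ∎

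### 3.4 Further Notations

We write $\Pi^{[w]}$ for the class on $\mathcal S\times\{0,\dots,w-1\}$ that acts as $\Pi$ and ignores the second coordinate. Thus $\Pi^{[2]}$ is $\Pi$ with one spare bit. Clearly $n(\Pi,\varepsilon)\le n(\Pi^{[2]},\varepsilon)$. All implied constants and polynomials are universal.

## 4 Warm-up: IS Is Optimal on Trees

In this section each state records the whole history, so trajectories never merge, and $n$ refers to MDPs on this tree. Policies may be stochastic.

Let $P^\pi(\tau)$ be the probability of a trajectory $\tau$, and let $\pi(\tau)=\prod_t\pi(a_t|s_t)$. Given behavior policies $\pi_1,\dots,\pi_\ell$, the *owner* of $\tau$ is the least $i$ that maximizes $\pi_i(\tau)$. Consider the weights
$$w_i^\pi(\tau)=\mathbf 1[i\text{ owns }\tau]\,\min\{1,\ \pi(\tau)/\pi_i(\tau)\}.$$
They do not depend on the dynamics. For any bounded function $g$ of the trajectory and its rewards,
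$$\sum_{i}\mathbb E^{\pi_i}[w_i^\pi g]=\sum_\tau\min\Big\{P^\pi(\tau),\ \max_iP^{\pi_i}(\tau)\Big\}\,\mathbb E[g\mid\tau].\tag{1}$$

Let $T_\eta$ be the largest $m$ for which some dynamics and some $\pi_1,\dots,\pi_m\in\Pi$ satisfy $\sum_\tau\max_iP^{\pi_i}(\tau)\ge\eta m$.

**Proposition 2.** *On a tree, IS achieves $n(\Pi,\varepsilon)=\tilde O(T_{\varepsilon/8}^3\,\varepsilon^{-2}\log|\Pi|)$. Conversely, $n(\Pi,\eta/4)+1\ge\frac3{32}\eta^2T_\eta$.*

*Proof.* Let $U^\pi$ and $V^\pi$ denote (1) with $g=1$ and with $g$ equal to the return. Then $0\le J(\pi)-V^\pi\le1-U^\pi$. Appending $\pi$ to the list increases $\sum_\tau\max_iP^{\pi_i}(\tau)$ by exactly $1-U^\pi$.

Start with any policy in the list. In each round, estimate all $U^\pi$ and $V^\pi$ to accuracy $\varepsilon/8$. By Hoeffding's inequality this takes $\tilde O(\ell^2\varepsilon^{-2}\log|\Pi|)$ episodes. If some $\hat U^\pi$ is below $1-\varepsilon/4$, append that policy. Each addition gains more than $\varepsilon/8$, so the list never grows beyond $T_{\varepsilon/8}$. When no such policy remains, $|\hat V^\pi-J(\pi)|\le\varepsilon/2$ for all $\pi$.

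For the converse, take dynamics and policies that witness $m=T_\eta$. Put $v_i=P^{\pi_i}(i\text{ is the owner})$. Since $\sum_iv_i\ge\eta m$, the set $I=\{i:v_i\ge\eta/2\}$ has size at least $\eta m/2$. Draw $i^*$ uniformly from $I$, and give reward $1$ exactly on the trajectories that $i^*$ owns.

Treat the execution of $\hat\pi$ as episode $n+1$. Until a reward appears, the learner behaves as it would with all rewards zero. In that run each episode has one owner, independent of $i^*$. Hence $\mathbb EJ(\hat\pi)\le(n+1)/|I|$. Success at accuracy $\eta/4$ requires $\mathbb EJ(\hat\pi)\ge3\eta/16$. ∎

When trajectories merge, this estimator can be exponentially wasteful. With one state per layer and two actions, the class of all policies has $2^H$ trajectories but is easy to learn.

## 5 A General Form of IS for Arbitrary MDPs

In general MDPs, a large number of trajectories causes difficulty only if it recurs on many disjoint sets of states.

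**Definition 3.** For $\eta\in(0,1]$, an *$\eta$-system of size $m$* consists of policies $\pi_1,\dots,\pi_m\in\Pi$ and deterministic models $\omega_1,\dots,\omega_m$ rooted in a common layer, such that:

- the sets of states visited by these policies in different models are disjoint;
- in each model, these policies have at least $\eta m$ distinct trajectories.

The *lock dimension* $D_\eta(\Pi)$ is the largest size of an $\eta$-system.

### 5.1 Derivation of Stitched IS

Fix a set $X$ of states, called *anchors*, and a list $\pi_1,\dots,\pi_\ell\in\Pi$. The *start pairs* are $e_0$ and the pairs $(x,\pi(x))$ with $x\in X$ and $\pi\in\Pi$.

The *segment* after a start pair $e$ is the sequence of later pairs that precede the next anchor or $\bot$. It may be empty. That anchor or $\bot$ is its *exit*. The segment's reward includes the reward at $e$.

A policy is *consistent* with a segment if it takes all of the segment's actions. A segment is *covered* if some listed policy is consistent with it, and the least such index is its owner. Put
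$$w_i^\pi(\sigma)=\mathbf 1[i\text{ owns }\sigma\text{ and }\pi\text{ is consistent with }\sigma].$$
Write $\mathbb E_e^\pi$ for expectation when $\pi$ is run after $e$. All consistent policies give a segment the same probability. As in (1), for any bounded function $g$ of the segment, its reward and its exit,
$$\sum_i\mathbb E_e^{\pi_i}[w_i^\pi g]=\mathbb E_e^\pi\big[\mathbf 1[\text{covered}]\,g\big].\tag{2}$$

Let $p^\pi(e,y)$ be (2) with $g=\mathbf 1[\text{exit}=y]$. Let $r^\pi(e)$ be (2) with $g$ equal to the segment's reward. Stitch these quantities together, from the last layer to the first:
$$
\begin{aligned}
U^\pi(e)&=p^\pi(e,\bot)+\sum_{y\in X}p^\pi(e,y)\,U^\pi(y,\pi(y)),\\
V^\pi(e)&=r^\pi(e)+\sum_{y\in X}p^\pi(e,y)\,V^\pi(y,\pi(y)).
\end{aligned}\tag{3}
$$
By the Markov property, $U^\pi(e_0)$ is the probability that all segments of $\pi$ are covered. Likewise, $V^\pi(e_0)$ is the expected reward collected before the first uncovered segment. Therefore
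$$0\le J(\pi)-V^\pi(e_0)\le1-U^\pi(e_0).\tag{4}$$

**Algorithm** Set
$$\eta=\frac{\varepsilon}{16HC},\qquad K=D_\eta+1,\qquad\lambda=\frac{\eta}{3K^3H}.$$
Start with $X=\emptyset$ and any $\pi_1\in\Pi$. Round $\ell=1,2,\dots$ has three steps.

1. Run $\pi_\ell$ repeatedly. Add to $X$ every new state seen in at least a $2\lambda$ fraction of the runs, and record $\pi_\ell$ as the policy for reaching it.
2. For each start pair $e$ and each $i\le\ell$, reach $e$ and collect fresh segments under $\pi_i$. Estimate $p^\pi$ and $r^\pi$ by the empirical version of (2). Compute $\hat U^\pi$ and $\hat V^\pi$ from (3), clipping each value to $[0,1]$.
3. If some $\pi$ has $\hat U^\pi(e_0)<1-\varepsilon/4$, set $\pi_{\ell+1}=\pi$. Otherwise stop and output a maximizer of $\hat V^\pi(e_0)$.

The sample sizes are specified in the proof below.

### 5.2 Sample Complexity Analysis

**Theorem 4.** *For $\varepsilon,\delta\in(0,1)$, stitched IS uses at most*
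$$\mathrm{poly}\big(H,\ C,\ D_{\varepsilon/(16HC)},\ 1/\varepsilon\big)\,\log(|\Pi|/\delta)$$
*episodes. In every MDP, with probability at least $1-\delta$, it stops with $|\hat V^\pi(e_0)-J(\pi)|\le\varepsilon/2$ for all $\pi\in\Pi$. Its output is then $\varepsilon$-optimal in $\Pi$.*

The key step shows that a long sequence of poorly covered policies must reveal a new anchor.

**Lemma 5.** *Fix an MDP and an anchor set $X$. Suppose that each of $\pi_1,\dots,\pi_K\in\Pi$ has, with probability greater than $\varepsilon/8$, a nonempty segment that is inconsistent with all earlier policies in the sequence. Then $d^{\pi_j}(s)>3\lambda$ for some $j$ and some $s\notin X$.*

*Proof.* Suppose not. We construct an $\eta$-system of size $K$.

Draw a random realization $\omega$. For each layer $t\in\{0,\dots,H-1\}$, list in a fixed order the at most $C$ pairs visited there by the $K$ policies. If the $c$-th pair exists and is a start pair, let $\mathcal T_{t,c}$ be the set of nonempty segments that follow it on the trajectories of these policies. Otherwise let $\mathcal T_{t,c}=\emptyset$.

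For each policy that has a segment as in the hypothesis, choose one such segment. Different policies choose different segments, since the later policy's segment is inconsistent with the earlier policy. Hence
$$\sum_{t,c}\mathbb E|\mathcal T_{t,c}|>\varepsilon K/8=2\eta K\cdot HC.$$
Fix $(t,c)$ such that $\mathcal T=\mathcal T_{t,c}$ has $\mathbb E|\mathcal T|>2\eta K$. Since $|\mathcal T|\le K$,
$$\Pr[\,|\mathcal T|\ge\eta K\,]>\eta.$$

The segments in $\mathcal T$ contain at most $KH$ states, and none is an anchor. Any fixed state occurs among them with probability at most $3K\lambda$. So they meet a fixed set of at most $K^2H$ states with probability at most $3K^3H\lambda=\eta$.

We can therefore select $K$ outcomes of $\mathcal T$, one after another, so that each has at least $\eta K$ segments and avoids all states of the earlier ones.

The segments of one outcome share their first state, which lies in layer $t+1$. Root a model there. Keep the transitions between consecutive pairs of these segments, and send every other pair to $\bot$. The last pair of a segment leads in $\omega$ to an anchor or to $\bot$, so it is now sent to $\bot$. Each segment thus becomes the full trajectory of its policy, and no policy leaves the states of this outcome.

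These $K$ models and $K$ policies form an $\eta$-system, which contradicts $K>D_\eta$. ∎

*Proof of Theorem 4.* Put $B=\lfloor HC/\lambda\rfloor+1$ and $\beta=\varepsilon/(16HB)$. We choose the sample sizes so that, in each round, the following hold with conditional probability at least $1-\delta/(2KB)$:

- all empirical visit frequencies in Step 1 are accurate to within $\lambda$;
- all estimates of $p^\pi$ and $r^\pi$ in Step 2 are accurate to within $\beta$.

*Sample sizes.* For Step 1, apply the Dvoretzky–Kiefer–Wolfowitz inequality in each layer. It gives simultaneous accuracy for all states with $O(\lambda^{-2}\log(HKB/\delta))$ runs. Every anchor is then reached with probability at least $\lambda$ by its recorded policy. Fact 1 gives $|X|<B$, so there are at most $BC$ start pairs.

In Step 2, take $M$ segments for each start pair and listed policy. Each estimate is a sum of $\ell M$ independent terms in $[0,1/M]$. By Hoeffding's inequality and a union bound,
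$$M=O\big(\ell\beta^{-2}\log(KBC|\Pi|/\delta)\big)$$
suffices. By a Chernoff bound, $O(M/\lambda)$ episodes produce the $M$ segments.

Condition on these events in the first $KB+1$ rounds. They all hold with probability at least $1-\delta$.

*Accuracy.* The true values in (3) lie in $[0,1]$, so clipping does not increase errors. The error at a start pair is at most $B\beta$ plus the largest error at a later start pair. Both recursions therefore have error at most $(H+1)B\beta\le\varepsilon/8$.

If the algorithm stops, then $U^\pi(e_0)\ge1-3\varepsilon/8$ for every $\pi$. With (4), this gives the claimed accuracy.

*Termination.* If the algorithm continues, the appended policy has an uncovered segment with probability greater than $\varepsilon/8$. Such a segment is nonempty. Moreover, after Step 1 of round $j$, every state $s\notin X$ has $d^{\pi_j}(s)\le3\lambda$.

Suppose that $X$ is the same after Step 1 of rounds $\ell$ and $\ell+K$. Then $\pi_{\ell+1},\dots,\pi_{\ell+K}$ contradict Lemma 5. So $X$ grows at least once every $K$ rounds, and there are at most $KB$ rounds.

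The total cost is polynomial as claimed. Aborting when this budget is exceeded makes the episode bound hold surely. ∎

**Special case when the problem is small** We have $D_\eta\le|\mathcal S|$, $D_\eta\le|\Pi|/\eta$ and $D_\eta\le A^H/\eta$, where $A$ is the number of actions. Up to polynomials, Theorem 4 thus recovers tabular learning, testing each policy separately, and IS under uniform actions.

**Special case when the class is a sunflower** The sunflower condition of Jia et al. supplies $k_1$ deterministic core policies and, for each $\pi$, a set $S_\pi$ of at most $k_2$ states. Every partial trajectory that is consistent with $\pi$ and avoids $S_\pi$ must be consistent with a core policy.

In an $\eta$-system, each policy meets its own set in at most $k_2$ models. The remaining trajectories take at most $k_1$ values per model. Hence $\eta m^2\le m(k_1+k_2)$, that is, $D_\eta\le(k_1+k_2)/\eta$.

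The converse fails. Appendix B gives a class with $\log|\Pi|=O(H)$, $C=O(H^5)$ and $D_\eta=O(H^4/\eta^2)$, for which every sunflower structure has $k_1+k_2\ge2^H-1$. So the sunflower property is not necessary for polynomial learnability.

### 5.3 A Lower Bound for Every Policy Class

**Theorem 6.** *For every class $\Pi$, every $\varepsilon<1/2$ and every $\eta\in(0,1]$,*
$$n(\Pi,\varepsilon)+1\ge\tfrac34\,C(\Pi),\qquad n(\Pi^{[2]},\eta/4)+1\ge\tfrac14\,\eta\sqrt{D_\eta(\Pi)}.$$

The first inequality is a weak form of the bound of Jia et al., included for completeness.

*Proof.* Take a model in which $\Pi$ visits $C$ pairs of one layer, and reward one of them uniformly at random. Each episode tests at most one of these pairs. An output policy visits at most one of them with probability above $1/2$. So the success probability is at most $(n+1)/C$.

For the second inequality, take an $\eta$-system of size $m=D_\eta$. In each model, redirect to $\bot$ all pairs that the $m$ policies do not use. Every reachable state then belongs to only one model.

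In each model, assign each trajectory of these policies to the least index that produces it, and call that index its owner. Let $v_i$ be the fraction of models in which $i$ is an owner. Then $\sum_iv_i\ge\eta m$, so $I=\{i:v_i\ge\eta/2\}$ has size at least $\eta m/2$.

*The random MDP.* Draw $i^*$ uniformly from $I$, and draw an independent fair bit $\kappa(s)$ for each $s\in\mathcal S$. An episode follows a fixed path until the root layer. It then enters a uniformly random model $\omega_j$ at $(s,\kappa(s))$, where $s$ is the root.

Call action $a$ at state $(s,b)$ *on track* if $b=\kappa(s)$ and $a=\pi_{i^*}(s)$. Let $s'$ be the successor of $(s,a)$ in $\omega_j$.

- If $s'\ne\bot$, the next state is $(s',\kappa(s'))$ after an on-track step, and $(s',1-\kappa(s'))$ otherwise.
- If $s'=\bot$, the episode ends. The reward is $1$ if the step is on track and $i^*$ is an owner in $\omega_j$.

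All other rewards are zero. Given $i^*$ and $\kappa$, this is an MDP. An episode is rewarded exactly when its trajectory, with the bits removed, is owned by $i^*$. In particular $J(\pi_{i^*})\ge\eta/2$.

*What the learner sees.* Count the execution of $\hat\pi$ as episode $n+1$. During the first visit to a model, every observed bit is a fresh fair coin, whether or not the learner is on track.

Couple the interaction with an ideal one in which all bits are fresh fair coins and all rewards are zero. The two agree until a model repeats or a trajectory owned by $i^*$ is completed. The ideal interaction is independent of $i^*$, and each of its trajectories has at most one owner. Therefore
$$\mathbb EJ(\hat\pi)\le\frac{(n+1)^2}{2m}+\frac{2(n+1)}{\eta m}\le\frac{5(n+1)^2}{2\eta m}.$$
Success at accuracy $\eta/4$ requires $\mathbb EJ(\hat\pi)\ge3\eta/16$. Hence $(n+1)^2\ge3\eta^2m/40\ge\eta^2m/16$. ∎

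**Corollary 7.** *For every class, stitched IS with $\delta=1/4$ uses at most*
$$\mathrm{poly}\Big(H,\ \tfrac1\varepsilon,\ 1+n\big(\Pi^{[2]},\tfrac{\varepsilon}{64HC}\big)\Big)\log|\Pi|$$
*episodes. For a family of classes, the following are equivalent, where "polynomial" means bounded by one polynomial in $(w,H,1/\varepsilon,\log|\Pi|)$:*

1. *$n(\Pi^{[w]},\varepsilon)$ is polynomial.*
2. *$C(\Pi^{[w]})$ and $D_\varepsilon(\Pi^{[w]})$ are polynomial.*
3. *Stitched IS learns $\Pi^{[w]}$ with polynomially many episodes.*

*Proof.* For the first claim, use Theorem 6 to bound $C$ and $D_\eta$ in Theorem 4. Applying Theorem 6 to $\Pi^{[w]}$ shows that 1 implies 2, because adding a bit to $\Pi^{[w]}$ gives $\Pi^{[2w]}$. Theorem 4 shows that 2 implies 3, and 3 implies 1 by definition. ∎

### 5.4 The Price of Having No Simulator

The lock dimension cannot be arbitrarily larger than the spanning capacity.

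**Theorem 8.** *If $N\ge\max\{16,H,C,1/\eta\}$, then $D_\eta(\Pi)\le N^{O(1)}\,C^{O(\log N/\log\log N)}$.*

The proof is in Appendix A. Disjoint models supply many distinct states that separate the policies. If enough of these separations could be chained across layers, they would produce a single model with more than $C$ pairs in a layer. This forces most policies to share a few descriptions.

**Theorem 9.** *Let $N=16HC/\varepsilon$. Every deterministic policy class satisfies, for $\varepsilon<1/2$,*
$$\tfrac34C-1\ \le\ n(\Pi,\varepsilon)\ \le\ N^{O(1)}\,C^{O(\log N/\log\log N)}\,\log|\Pi|.$$
*Conversely, there are classes and accuracies with $N\to\infty$, $\log_2|\Pi|\le H$ and*
$$n(\Pi,\varepsilon)\ge N^{\Omega(\log N/\log\log N)}.$$

*Proof.* The first display combines Theorems 4, 6 and 8 with $\eta=1/N$. Appendix B proves the converse using a variant of the hard class of Jia et al. ∎

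The upper bound needs no spare bit and no structural assumption. A family of classes is therefore learnable online with quasi-polynomially many episodes if and only if its spanning capacity is quasi-polynomial. In particular, a simulator cannot reduce the worst-case cost of any deterministic class from exponential to polynomial.

### 5.5 Practical Considerations

These guarantees count episodes and not computation. Step 3 searches over $\Pi$. The parameters $C$ and $D_\eta$ require no data, but they may be expensive to compute. We have not optimized the degree of the polynomial in Theorem 4.

## 6 Conclusion

For deterministic policy classes, spanning capacity determines the online sample complexity up to a quasi-polynomial whose exponent has optimal order. Together with the lock dimension, it characterizes polynomial learnability when irrelevant state bits are allowed. One IS algorithm attains both guarantees.

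Two cases remain open. We have no polynomially tight characterization for a fixed state space with no spare bit. For stochastic classes, our optimality result covers only tree MDPs.

## References

- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- P. Erdős and R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.
- J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. ICML, 2020.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
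- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.
- E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

## A Proof of Theorem 8

Fix an $\eta$-system of size $m$ rooted in layer $t_0$. We may assume $m>C$, so this layer has more than $C$ states. Let $t_1$ be maximal such that every layer from $t_0$ to $t_1$ has at least $C$ states. By disjointness, the system's policies go beyond layer $t_1$ in fewer than $C$ models.

**A potential** For $V\subseteq\Pi$, write $V_{s,a}=\{\pi\in V:\pi(s)=a\}$. Set $\Phi_{t_1+1}(V)=\mathbf 1[V\ne\emptyset]$. For $t=t_1,\dots,t_0$, define
$$
\begin{aligned}
\mathrm{score}_t(V,s)&=\sum_a\Phi_{t+1}(V_{s,a}),\\
\Phi_t(V)&=\max\big\{\Phi_{t+1}(V),\ \text{the $C$-th largest of }\mathrm{score}_t(V,s),\ s\in\mathcal S_t\big\}.
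\end{aligned}
$$
We have $\Phi_t(V)\ge1$ whenever $V$ is nonempty.

**Lemma 10.** $\Phi_{t_0}(\Pi)\le C$.

*Proof.* We build a deterministic model layer by layer. Before layer $t$, we maintain a partition of $\Pi$ into nonempty parts $V_1,\dots,V_k$ with two properties:

- different parts visit disjoint sets of pairs in the preceding layer;
- $\sum_i\Phi_t(V_i)\ge\Phi_{t_0}(\Pi)$.

Initially there is one part. The first property always gives $k\le C$.

Route the parts to distinct states of layer $t$, one part at a time. If $\Phi_t(V_i)>\Phi_{t+1}(V_i)$, then at least $C$ states have score at least $\Phi_t(V_i)$. Choose an unused one, and split $V_i$ according to the action taken there. Otherwise choose any unused state and keep $V_i$ whole.

Both properties are preserved. After layer $t_1$, the sum of the potentials equals the number of parts, which is at most $C$. ∎

**Common and rare actions** Set
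$$R=\lceil\sqrt{\ln N}\,\rceil\ge2,\qquad d=1+\lfloor\log_RC\rfloor,\qquad\alpha=\frac\eta{4H},\qquad z=\Big\lceil\frac{4d}{\alpha\eta}\Big\rceil.$$
The following terms are relative to a pair $(V,t)$.

A state $s\in\mathcal S_t$ is *exceptional* if its score exceeds $\Phi_t(V)$. Fewer than $C$ states are exceptional.

At a nonexceptional state, action $a$ is *common* if $\Phi_{t+1}(V_{s,a})>\Phi_t(V)/R$, and *rare* otherwise. Fewer than $R$ actions are common.

The pair $(V,t)$ is *branching* if some nonexceptional state has two common actions. In that case, fix one such state $s=s(V,t)$. Every action there differs from some common action, so
$$\Phi_{t+1}(V_{s,a})\le(1-1/R)\,\Phi_t(V)\quad\text{for all }a.\tag{5}$$

**Describing a policy** Draw independent lists $Z_1,\dots,Z_d$, each consisting of $z$ independent uniformly random models of the system. For a policy $\pi$ of the system, start from $V_{t_0}=\Pi$. At each layer $t\le t_1$, apply the first of the following rules whose condition holds, relative to $(V_t,t)$.

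- **(a)** Suppose that in at least $\alpha m$ models, $\pi$ takes a rare action at a nonexceptional state of layer $t$. If this is the $k$-th use of the rule, take the first such model in $Z_k$. Record the pair $(s,a)$ that $\pi$ visits in layer $t$ of that model, and set $V_{t+1}=(V_t)_{s,a}$. If $Z_k$ contains no such model, the description *fails*.
- **(b)** If $(V_t,t)$ is branching, set $V_{t+1}=(V_t)_{s,\pi(s)}$ with $s=s(V_t,t)$.
- **(c)** Otherwise set $V_{t+1}=V_t$.

We always have $\pi\in V_t$. So $\Phi_t(V_t)$ stays in $[1,C]$, and it never increases. Rule (a) divides it by at least $R$, and is therefore invoked at most $d$ times. By (5), rule (b) is used at most $R\ln C$ times.

The models eligible at the $k$-th use of (a) do not depend on $Z_k$. The description thus fails with probability at most $de^{-\alpha z}\le\eta/4$. Fix lists for which it fails for at most $\eta m/4$ of the $m$ policies.

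The *template* of each remaining policy consists of the sets $V_t$ and the rule used in each layer.

**Counting templates** The $k$-th record of rule (a) is either absent or one of at most $HzC$ pairs.

Once the records are fixed, there are at most $d+1$ stretches of layers in which only (b) and (c) apply. A stretch that starts from $(V,t)$ has at most $\Phi_t(V)\le C$ possible continuations. This follows by backward induction, from $\mathrm{score}_t(V,s(V,t))\le\Phi_t(V)$ for rule (b) and $\Phi_{t+1}(V)\le\Phi_t(V)$ for rule (c).

The number of templates is therefore at most $(1+HzC)^d\,C^{d+1}$.

**Counting trajectories** Call a policy–model combination *regular* if:

- the policy has a template;
- its trajectory ends by layer $t_1$;
- in every visited layer governed by (b) or (c), it takes a common action at a nonexceptional state.

Fix a model and a template. A regular trajectory has at most $C$ choices of action in a layer of type (a), by Fact 1. It has at most $R$ choices in a layer of type (b), and at most one in a layer of type (c). So there are at most $C^dR^{R\ln C}$ such trajectories. Summing over templates, each model has at most
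$$W=(1+HzC)^d\,C^{\,2d+1+R\ln R}$$
distinct regular trajectories.

Now count the irregular combinations. Failed descriptions account for at most $\eta m^2/4$. Trajectories that go beyond layer $t_1$ account for at most $Cm$.

For each described policy and each layer of type (b) or (c), a rare action occurs in fewer than $\alpha m$ models. An exceptional state occurs in fewer than $C$ models, because the models are disjoint. In total, the number of irregular combinations is at most
$$\eta m^2/4+Cm+mH(\alpha m+C)\le\eta m^2/2+2HCm.$$

The system has at least $\eta m^2$ distinct trajectories, summed over its models. Hence $\eta m^2\le mW+\eta m^2/2+2HCm$, which gives
$$m\le\frac2\eta\,(W+2HC).$$

Finally, $1+HzC=N^{O(1)}$ and $N^d\le N\cdot C^{\ln N/\ln R}$. So
$$W\le N^{O(1)}\,C^{O(\ln N/\ln R)+R\ln R}.$$
Our choice of $R$ makes this exponent $O(\log N/\log\log N)$. ∎

## B Two Examples

In both examples the actions are $0$ and $1$. The states are partitioned into *groups*, each with at most two states per layer. A policy is *active* on a group if it plays $1$ somewhere in it. The *record* of a trajectory lists the groups in which it plays $1$, in order of first occurrence.

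**Lemma 11.** *Suppose that any $d$ distinct groups have at most $g$ policies active on all of them. In any deterministic model, at most $g(2dH^2)^d$ policies have a record of length at least $d$. Moreover, $C\le(g+4dH)(2dH^2)^d$.*

*Proof.* In a fixed model, a visited state is determined by its layer and by the last earlier state, if any, at which $1$ was played. Given a record of length $k<d$ so far, the latter has at most $2kH+1\le2dH$ possibilities.

The next entry of the record therefore has at most $2dH^2$ possibilities. So at most $(2dH^2)^d$ sequences occur as the first $d$ entries, and each is shared by at most $g$ policies.

There are also at most $(2dH^2)^d$ complete records of length less than $d$. Each allows at most $4dH$ pairs in a given layer. ∎

**The lower bound in Theorem 9** For a large integer $r$, put
$$q=2^r,\qquad d=\lfloor r/\log_2r\rfloor,\qquad H=rd,\qquad m=2^H=q^d.$$
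Take $m$ groups with one state per layer. Index the policies by $u\in\{0,1\}^H$. Independently for each policy and group, with probability $1/q$ let the policy play $u$ along that group. Otherwise let it play zeros there.

With positive probability, both of the following hold.

- Each group selects at least $m/(2q)$ indices. By a Chernoff bound, this fails with probability at most $me^{-m/(8q)}$.
- Any $d$ groups select at most $H^2$ indices in common. That number is binomial with mean $1$, so this fails with probability at most $m^d/(H^2)!$.

Both failure probabilities tend to zero. Fix a class $\Pi$ with both properties.

Viewing each group as a path gives $D_{1/(2q)}(\Pi)\ge m$. With $\varepsilon=1/(8q)$, Theorem 6 yields
$$n(\Pi^{[2]},\varepsilon)+1\ge q^{d/2-1}/8=2^{\Omega(r^2/\log r)}.$$
Lemma 11 applies to $\Pi^{[2]}$ with $g=H^2$, and gives $C(\Pi^{[2]})=2^{O(r)}$. For this class $N=2^{\Theta(r)}$, so the lower bound is $N^{\Omega(\log N/\log\log N)}$. ∎

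**A learnable class with no small sunflower** Identify the field $\mathbb F$ of order $q=2^H$ with $\{0,1\}^H$, so that $0$ is the zero string. Take one group, with one state per layer, for each point of $\mathbb F^2$.

The policies are the lines $y=ux+v$ with $u\ne0$. Such a policy plays $u$ along the groups of its points, and zeros elsewhere. Two points lie on at most one line, so Lemma 11 with $d=2$ and $g=1$ gives $C=O(H^5)$.

Consider an $\eta$-system of size $m$. In each model, at most $16H^4$ distinct trajectories have a record of length at least two. At most one has an empty record.

Let $P_j$ be the set of points at which some policy of the system plays its first $1$ in model $j$. These first plays lie on the all-zero trajectory, so $|P_j|\le H$. A point has only $H$ states, so by disjointness it belongs to at most $H$ of the sets $P_j$.

Let $P=\bigcup_jP_j$, and let $\deg(p)$ count the distinct lines of the system through $p$. Two lines meet at most once, so $\sum_{p\in P}\deg(p)(\deg(p)-1)\le m^2$. By Cauchy–Schwarz and $|P|\le mH$,
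$$\sum_{p\in P}\deg(p)\le mH+m\sqrt{mH}.$$
Model $j$ has at most $\sum_{p\in P_j}\deg(p)$ distinct trajectories with a record of length one. Summing over the models gives
$$\eta m^2\le m(16H^4+1)+H\big(mH+m\sqrt{mH}\big).$$
Thus $D_\eta=O(H^4/\eta^2)$, and Theorem 4 learns the class with polynomially many episodes.

Now suppose the class has a sunflower structure with parameters $k_1$ and $k_2$. Along each of the $q^2$ groups, the policies play all $q-1$ nonzero action sequences. The core policies play at most $k_1$ of them. So at least $q-1-k_1$ policies $\pi$ have a state of $S_\pi$ in that group.

There are fewer than $q^2$ policies, so $q^2(q-1-k_1)\le q^2k_2$. Hence $k_1+k_2\ge2^H-1$. ∎
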